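# Whose List Is It? A Short Proof of Label Recovery for Uniform Geometric Mixed Logit Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommendation service sees only a few top choices from each customer, and must work out which customers have the same tastes. Ammar, Oh, Shah and Voloch (cf. [2]) model such data by a mixture of Multinomial Logit distributions, and group the samples with a *Common Neighbors* algorithm. Their main guarantee concerns a fixed number of components whose weights decay geometrically, at a fixed rate, along independent uniformly random orderings of $n$ items. It says that $\mathrm{poly}\log n$ lists of length $\Theta(\log n)$ are grouped without error with probability $1-O(\mathrm{poly}\log n/n)$. We give a short, self-contained proof that is valid for every choice of the implied constants. The proof follows one statistic, the number of times a list passes over a heavier item. A geometric series shows that this number is small. One counting inequality then shows that the graph given to the algorithm is, with high probability, a disjoint union of cliques. Under the same assumptions on weights and list length, the argument extends to polynomially many components and samples, with failure probability $n^{-\Omega(\log n)}$.

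## Model and Problem Statement

This section recalls the setting of [2] and the earlier ideas on which our proof draws.

**The MNL Model:** each of $n$ items $x$ has a weight $w_x>0$. A *list*, or partial permutation, $\sigma=(x_1,\dots,x_l)$ is drawn without replacement, each draw being proportional to weight:

$$\mathbb P(\sigma;w)=\prod_{t=1}^{l}\frac{w_{x_t}}{\sum_{y\notin\{x_1,\dots,x_{t-1}\}}w_y}.\tag{1}$$

We say that $\sigma$ *prefers* $x$ to $y$ if $x$ occurs in $\sigma$, and $y$ occurs later or not at all.

**The MMNL Model:** a mixed MNL model has $K$ components, with weight vectors $w^1,\dots,w^K$ and mixing probabilities $\alpha_1,\dots,\alpha_K$. A sample receives the hidden *label* $k$ with probability $\alpha_k$, and is then drawn from $\mathbb P(\cdot\,;w^k)$.

**Problem Statement:** we observe $N$ independent samples $\sigma^1,\dots,\sigma^N$ of length $l<n$. The task is to find the *correct partition*, in which two samples share a class exactly when they share a label.

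The guarantee for this task is stated in the extended abstract [2], which prints no proofs. Ammar's thesis [1] may contain a proof, but we could not consult its text, and we know of no other. We therefore cannot offer a line-by-line comparison with an earlier proof.

Our ingredients come from work on Mallows models. The encoding of a ranking by stagewise inversion counts is due to Fligner and Verducci [6], and Meilă and Bao [8] use it for truncated lists. The pairs on which two lists conflict are those counted by the top-$k$ Kendall distance of Fagin, Kumar and Sivakumar [5]. The closest earlier arguments cluster well-separated Mallows mixtures by pairwise distance (e.g. [4], and [3] for truncated lists). What we add is that a Mallows-type bound holds pointwise for geometric MNL weights, and that this one bound settles all the tests used in [2]. No result from these papers is assumed below.

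## Main Results

There are two theorems in [2], a lower bound and a recovery guarantee. Our contribution is the proof of the guarantee, Theorem 2. The lower bound is included for completeness and is not used afterwards.

**A Lower Bound:** in a *limiting* MMNL model, each component is concentrated on one ranking. For this result only, a sample of length $l$ is the order induced on $l$ items that are chosen independently of the label. This is how Oh and Shah [9] illustrate the statement.

**Theorem 1** ([2]). *For each integer $i\ge0$ there are two different limiting MMNL models on $2^{i+1}$ items, each with $2^i$ equally likely components, that induce the same distribution of orders on every set of $2i+1$ items.*

The parity argument below is known, and we claim no simplification of it. See [9] for the case $i=1$, and Mao and Wu [7, Theorem 2.6(b)] for the general result.

*Proof.* Fix a ranking and divide its last $2i+2$ positions into $i+1$ adjacent pairs. The first model is uniform on the rankings obtained by swapping an even number of these pairs, and the second on those obtained by swapping an odd number. A set of $2i+1$ items misses a member of some pair. Swapping that pair is a bijection between the components of the two models, and it preserves the order induced on the set. ∎

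For $i\ge2$ the same models also agree on their top $2i+1$ positions, since the last pair lies below these. For $i\le1$ those positions determine the whole ranking, so induced orders are needed.

**The Sample Graph:** we return to lists drawn as in (1). Suppose that two lists $\sigma,\tau$ have $s$ items in common, and order $d$ pairs of these items differently. Put

$$\operatorname{overlap}(\sigma,\tau)=\frac sl,\qquad \operatorname{affinity}(\sigma,\tau)=1-\frac{2d}{\binom s2},$$

with affinity $0$ if $s<2$. Thus the affinity is the average, over common pairs, of $+1$ for agreement and $-1$ for disagreement. The sample graph has $W_{uv}=1$ if the overlap and affinity of $\sigma^u$ and $\sigma^v$ are both at least $1/2$, and $W_{uv}=0$ otherwise. Write $\Gamma(u)=\{v:W_{uv}=1\}$. For $l\ge2$ this set contains $u$.

**Clustering:** the algorithm of [2] merges samples that have most of their neighbors in common.

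> **Algorithm 1** (Common Neighbors)
>
> 1. Place each sample in a class of its own.
> 2. For each edge $(u,v)$, merge the classes of $u$ and $v$ if $|\Gamma(u)\cap\Gamma(v)|>\frac12\min\{|\Gamma(u)|,|\Gamma(v)|\}$.
> 3. Return the classes.

**Sufficient Conditions:** the guarantee is for the following models.

**Definition 1.** *(Geometric MNL Model)* An MNL model is *geometric* with ordering $\pi$ and ratio $a>1$ if $w_{\pi_j}\ge a\,w_{\pi_{j+1}}$ for all $j<n$.

**Definition 2.** *(Uniform Geometric MMNL Model)* An MMNL model is *uniform geometric* with ratio $a$ if

(i) component $k$ is geometric with ordering $\pi^k$ and ratio $a$;

(ii) the orderings $\pi^1,\dots,\pi^K$ are independent and uniformly random;

(iii) $\alpha_k=1/K$ for every $k$.

If the components have different ratios, take $a$ to be the smallest. Subject to (i), the weights may depend on the orderings in any way.

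**Theorem 2.** *Draw $N$ samples of length $l$, where $2\le l<n$, from a uniform geometric MMNL model with $K$ components and ratio $a>1$. The probability that Algorithm 1 fails to return the correct partition is at most*

$$N\,a^{-l^2/100}\,(1-a^{-1/2})^{-l}+\binom K2\frac{l^2}{n}.\tag{2}$$

*In particular, if $K$ and $a$ are fixed, $l=\Theta(\log n)$ and $N=\Theta(\mathrm{poly}\log n)$, the partition is correct with probability $1-O(\log^2 n/n)$.*

The last sentence gives Theorem 2 of [2].

*Proof.* Fix a component and its weights. For a list $\sigma=(x_1,\dots,x_l)$, let $r_t$ be the number of items heavier than $x_t$ that are still available at draw $t$. Then

$$D(\sigma)=r_1+\dots+r_l$$

counts the pairs in which $\sigma$ prefers the lighter item. Call $\sigma$ *good* for the component if $D(\sigma)\le l^2/50$.

*Step 1: samples are good.* At draw $t$, the heaviest available item weighs at least $a^{r_t}w_{x_t}$. So the $t$-th factor of (1) is at most $a^{-r_t}$, and $\mathbb P(\sigma;w)\le a^{-D(\sigma)}$. The vector $(r_1,\dots,r_l)$ determines $\sigma$. Hence a sample from the component fails to be good with probability at most

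$$\sum_{\sigma:\,D(\sigma)>l^2/50}a^{-D(\sigma)}\;\le\;a^{-l^2/100}\sum_{r_1,\dots,r_l\ge0}a^{-(r_1+\dots+r_l)/2}\;=\;a^{-l^2/100}(1-a^{-1/2})^{-l}.$$

*Step 2: good lists of one component are adjacent.* Let $\sigma,\tau$ be good, with $s$ common items and $d$ common pairs ordered differently. The two lists have opposite preferences on these $d$ pairs. They also have opposite preferences on the $(l-s)^2$ pairs formed by an item only in $\sigma$ and an item only in $\tau$. On each such pair, one of the lists prefers the lighter item. Therefore

$$(l-s)^2+d\;\le\;D(\sigma)+D(\tau)\;\le\;l^2/25.\tag{3}$$

This gives $s\ge4l/5$ and $d\le l^2/25\le s^2/16$. Since $s\ge2$, we have $\binom s2\ge s^2/4\ge4d$. So the overlap is at least $4/5$ and the affinity is at least $1/2$.

*Step 3: good lists of different components are not adjacent.* Let $T_k$ be the set of the $l$ heaviest items of component $k$. For $k\ne k'$, the expected size of $T_k\cap T_{k'}$ is $l^2/n$. By Step 1 and a union bound, outside an event of probability at most (2), every sample is good for its own component and the sets $T_k$ are pairwise disjoint. Assume both.

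The list of $T_k$ in decreasing order of weight has $D=0$, so it is good. By Step 2, a sample with label $k$ therefore has at most $l/5$ items outside $T_k$. An item shared by samples with labels $k\neq k'$ lies outside $T_k$ or outside $T_{k'}$. Their overlap is thus at most $2/5<1/2$.

By Steps 2 and 3, $\Gamma(u)$ is exactly the set of samples with the same label as $u$. The test in Algorithm 1 reads $|\Gamma(u)|>\frac12|\Gamma(u)|$ for equal labels, and fails for different labels because the intersection is empty. So the output is correct.

Finally, in the stated regime the first term of (2) is $e^{-\Omega(\log^2n)}$ and the second is $O(\log^2n/n)$. ∎

**Conventions:** the notation of [2] can be read in more than one way in three places.

- The loop of Algorithm 1 may run over edges or over all pairs. The proof covers both.
- The sum defining the affinity may run over ordered pairs, which doubles its value. Step 2 still applies, and Step 3 uses only the overlap.
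- The formula for $W$ gives $W_{uu}=1$. If one nevertheless deletes $u$ from $\Gamma(u)$, a class of size $c\ge4$ still passes the test, since $c-2>(c-1)/2$. For $N\ge3$, some label occurs at most three times with probability at most $4KN^3e^{-(N-3)/K}$. For fixed $K$ and polylogarithmic $N\ge K\ln n$, this adds only $O(\mathrm{poly}\log n/n)$ to (2).

**Many Components:** the proof of Theorem 2 never used condition (iii), and a small change to Step 3 allows $K$ to grow.

**Corollary 3.** *Assume (i) and (ii) of Definition 2 with fixed $a>1$, and allow any mixing probabilities. If $l=\Theta(\log n)$, and $K$ and $N$ are at most polynomial in $n$, then Algorithm 1 fails with probability $n^{-\Omega(\log n)}$.*

*Proof.* In Step 3 it suffices that $|T_k\cap T_{k'}|<l/10$ for all $k\ne k'$, because good samples with different labels then share fewer than $l/5+l/5+l/10=l/2$ items. The set $T_k$ has at most $2^l$ subsets of size $\lceil l/10\rceil$, and each lies in $T_{k'}$ with probability at most $(l/n)^{l/10}$. So the second term of (2) can be replaced by $K^2\,2^l(l/n)^{l/10}$. Both terms are now $e^{-\Omega(\log^2n)}$. ∎

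Corollary 3 thus covers $K=\Theta(n)$ and $l=\Theta(\log n)$, the same scales as in Theorem 1. The two results do not conflict: the rankings in Theorem 1 differ only by adjacent swaps, whereas independent random orderings have almost disjoint tops.
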